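# Vast Portfolio Selection from Few Non-synchronized Trades: Near-Minimax Regret against Diversified Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

The risk bounds of Fan, Li and Yu (2012) for portfolios selected from high-frequency data need many trades per asset, and they worsen slowly as assets are added. We show that, against diversified benchmarks, adding assets can replace adding trades. Let $p$ log-prices follow an Itô process with bounded drifts and variances and arbitrary correlations. Each asset trades $n\ge 8$ times, at independent uniform times and with independent Gaussian noise of bounded variance. We construct an explicit portfolio whose integrated variance, with probability tending to one as $np\to\infty$, exceeds that of every portfolio $w$ by at most $C\rho\log^3(np)\,p\|w\|_2^2$, where

$$\rho=\max\{(np)^{-1/5},\ (n^2p)^{-1/7}\}.$$

The regret against portfolios with weights of order $1/p$ therefore vanishes as $p\to\infty$ with $n$ fixed. For unit noise variance and $p\ge Cn^{1/4}$, the rate is minimax optimal up to the logarithmic factor, and no other exogenous trading schedule improves it. Both non-synchronized trading and growing leverage are needed. For large $p$, the worst-case regret is at least of order $n^{-1/2}$ under synchronized trading, and at least of order $n^{-1/4}/(c\log p)$ for any rule with gross exposure at most $c$.

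## 1 Introduction

To use the portfolio theory of Markowitz (1952), an investor must learn a large volatility matrix, and optimization magnifies the errors made in learning it. Jagannathan and Ma (2003) explained why forbidding short sales limits the damage. Fan, Zhang and Yu (2012) gave a general bound. If the gross exposure is at most $c$ and every covariance is estimated within $a_p$, then the selected portfolio has variance within $2a_pc^2$ of the constrained optimum.

Volatility changes over time, so the learning window should be short. This leads to high-frequency data, which are noisy and non-synchronized. Fan, Li and Yu (2012) aligned the trades by the refresh times of Barndorff-Nielsen et al. (2011), either pair by pair or for all assets together. With $n$ aligned observations on $p$ assets, they obtained $a_p=O_P(n^{-1/6}\sqrt{\log p})$.

Later work improved this to $n^{-1/4}\sqrt{\log p}$ (Tao, Wang and Zhou, 2013; Kim and Wang, 2016). Sharper results are available under sparsity or a factor structure (Fan, Furger and Xiu, 2016; Cai et al., 2020; Ding, Li and Zheng, 2021). For synchronized returns driven by a fixed number of factors, a large pool of assets is known to help (Goldberg, Papanicolaou and Shkolnik, 2022; Chang et al., 2026). Without such structure, the bounds known to us all require $n\to\infty$. They treat the number of assets as a cost, non-synchronized trading as a nuisance, and low gross exposure as the remedy.

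This paper asks how well any rule can select a portfolio from such data when the correlations are unrestricted. The benchmark is the best diversified portfolio, chosen with knowledge of the volatility matrix. We assume bounded drifts and variances, independent uniform trading times, and independent Gaussian noise of constant size. For $p\ge Cn^{1/4}$, the minimax excess variance is, up to logarithmic factors,

$$
\rho=\begin{cases}(np)^{-1/5}, & p\le n^{3/2},\\ (n^2p)^{-1/7}, & p> n^{3/2}.\end{cases}\tag{1}
$$

This rate decreases polynomially in the number of assets. It tends to zero with only eight trades per asset, although the variance of a single asset cannot then be estimated consistently.

Two further lower bounds show what the gain depends on. If all assets trade at the same $n$ times, the regret stays above order $n^{-1/2}$ however large $p$ becomes. If the gross exposure is bounded, it stays above order $n^{-1/4}/\log p$. The second bound covers every gross-exposure constrained method, whichever covariance estimator it uses.

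Several ingredients have precedents. The advantage of sampling different curves at different times is known in functional data analysis (Yao, Müller and Wang, 2005; Cai and Yuan, 2011). Cao, Liang and Valiant (2023) recover the row space of a low-rank matrix from two entries per row. In our setting, those results concern objects indexed by time. A portfolio needs one weight for each asset, and the assets are the side of the data that cannot be recovered.

Our returns are a form of pre-averaging (Jacod et al., 2009). Optimizing over a random subspace and then correcting by a gradient is an idea from randomized numerical analysis (Halko, Martinsson and Tropp, 2011; Lacotte, Pilanci and Pavone, 2019). Here the subspace, the gradient and the Hessian must all be learned from returns in which the noise may far exceed the signal.

Section 2 states the problem. Section 3 gives the portfolio, its risk bound and the lower bounds. Section 4 concludes, and the appendix contains the conditions and proofs.

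## 2 Portfolio Optimization against Diversified Benchmarks

### 2.1 Problem setup

The log-prices $X_t=(X_t^{(1)},\dots,X_t^{(p)})^\top$ satisfy

$$dX_t=\mu_t\,dt+S_t^{1/2}dW_t,\qquad 0\le t\le1 .$$

The drifts and the diagonal entries of $S_t$ are bounded. The matrix $S_t$ may be singular, discontinuous in time and dependent on $W$. A trade in asset $i$ at time $t$ reveals $t$ and $Y=X_t^{(i)}+\epsilon$, where $\epsilon$ is microstructure noise.

A portfolio is a vector $w$ with $w^\top\mathbf 1=1$. Its risk is

$$R(w)=w^\top\Sigma w,\qquad \Sigma=\int_0^1S_t\,dt .$$

As in Fan, Li and Yu (2012), $\Sigma$ stands in for the matrix $\Sigma_+$ of the holding period. We do not study the forecasting error. If $(1-\varepsilon)\Sigma\preceq\Sigma_+\preceq(1+\varepsilon)\Sigma$, our upper bounds carry over to $\Sigma_+$ with the factor $(1+\varepsilon)/(1-\varepsilon)$.

### 2.2 Risk comparisons with diversified portfolios

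We write $\|\cdot\|$ for the Euclidean or operator norm. The concentration of a portfolio is measured by $p\|w\|^2$. This is at least one, with equality for equal weights. DeMiguel et al. (2009) studied constraints on this quantity. Our upper bound holds against every portfolio, with a remainder proportional to its concentration.

The lower bounds hold even against the small class

$$\mathcal D=\{w:\ w^\top\mathbf 1=1,\ 0\le w_i\le 2/p\},$$

whose members are long-only and satisfy $p\|w\|^2\le2$. The regret of a selection rule $\tilde w$ is

$$\mathcal E(\tilde w)=R(\tilde w)-\min_{w\in\mathcal D}R(w).$$

The rule itself may choose any portfolio. The effect of constraining it is the subject of Theorem 3.

## 3 Portfolio Selection Using High Frequency Data

### 3.1 Pre-averaged returns without synchronization

Put the $n$ trades of each asset in random order. Call the first price of asset $i$ its reference price $Y_{i0}$. From the other trades form seven disjoint groups, each of size $q=\lfloor (n-1)/7\rfloor\ge n/14$.

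For an integer $k\ge2$, let $\psi=(\psi_1,\dots,\psi_{k-1})^\top$, where

$$\psi_j(t)=\cos\{\pi(kt-j)/2\}\,1\{|kt-j|\le1\}.$$

The latent pre-averaged returns form the $p\times(k-1)$ matrix

$$Z^{(k)}=p^{-1/2}\int_0^1dX_t\,\psi(t)^\top .$$

Group $r$ gives the estimate $\hat Z_r^{(k)}$ whose $i$th row is

$$-\frac1{q\sqrt p}\sum_{(t,Y)}(Y-Y_{i0})\,\psi'(t)^\top,\tag{2}$$

where the sum is over the trades of asset $i$ in that group.

Given the price paths and the reference trades, these seven estimates are unbiased and independent, and their rows are independent. This remains true when $k$ is much larger than $n$, so that most windows contain no trade of a given asset.

### 3.2 A two-scale portfolio

With $\rho$ as in (1), set

$$L=\log(np),\qquad d=\lceil1/\rho\rceil,\qquad m=d^2,\qquad\lambda=L^3/d .$$

Let $e=\mathbf 1/\sqrt p$ and $P=I-ee^\top$. We use the coarse returns $\hat A_r=P\hat Z_r^{(d)}$ for $r=1,6,7$, and the fine returns $\hat B_r=\hat Z_r^{(m)}$ for $r=2,3,4,5$.

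Each column of $\hat A_1$ is a zero-cost position. The first step hedges the equally weighted portfolio with these positions. With $\hat T=\hat B_2\hat B_3^\top$, put

$$\hat\phi_0=e-\hat A_1(\hat A_1^\top\hat T\hat A_1+\lambda^2I)^{-1}\hat A_1^\top\hat Te.\tag{3}$$

The second step is a damped Newton step. It takes its gradient from the fine scale and its Hessian from the coarse scale:

$$\hat\phi=\hat\phi_0-\tfrac14(\hat A_6\hat A_7^\top+\lambda I)^{-1}P\hat B_4\hat B_5^\top\hat\phi_0,\qquad\hat w=\hat\phi/\sqrt p.\tag{4}$$

Then $\hat w^\top\mathbf 1=1$. If an inverse does not exist, the corresponding step is skipped. No projection onto positive semi-definite matrices is needed.

### 3.3 An oracle inequality

**Theorem 1.** *Assume Conditions 1–3 of Section A.1. There is an absolute constant $C$ such that, with probability at least $1-C/\log(np)$,*

$$R(\hat w)\le R(w)+C\rho\log^3(np)\;p\|w\|^2\qquad\text{for all portfolios } w .$$

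*In particular, $\mathcal E(\hat w)\le 2C\rho\log^3(np)$ on this event.*

The exponents have a simple informal explanation. A regret of $1/d$ requires hedging as many as $d$ factors, each contributing variance $1/d$, and the hedge ratios must be learned from $d^2$ returns. At that frequency, the noise in a diversified position has size $d^4/(np)$. Keeping it below $1/d$ gives $d^5\lesssim np$. The hedging positions are themselves built from noisy returns, which inflates their squared norms by the factor $1+d^2/n$. This adds the requirement $d^7\lesssim n^2p$.

Theorem 1 also gives a comparison with the gross-exposure oracle. Let $r_k(c)$ be the average, over all pools of $k$ assets, of the smallest risk attainable within the pool under $\|w\|_1\le c$.

**Corollary 1.** *Assume Conditions 1–3.*

*(i) On the event of Theorem 1, $R(\hat w)\le r_k(c)+Ckc^2\rho\log^3(np)$ for all $k\le p$ and $c\ge1$.*

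*(ii) Suppose the assets are the first $p$ of an infinite sequence, and the law of $(\Sigma_{ij})_{i,j\ge1}$ is invariant under finite permutations of the assets. Then, for fixed $n\ge8$ and $p\to\infty$,*

$$R(\hat w)-\min_{w^\top\mathbf 1=1}R(w)\to0\quad\text{in probability}.$$

Part (ii) places no restriction on the benchmark. It allows infinitely many factors, with loadings drawn independently from an unknown population.

### 3.4 Lower bounds on the regret

The next two theorems use Condition 4. The market has constant volatility and unit noise variance, and each asset trades at most $n$ times on an arbitrary exogenous schedule. The suprema are over covariance matrices with diagonal entries at most one. Rules may be randomized, and $c_0,C_0$ are positive absolute constants.

**Theorem 2.** *Assume Condition 4, and let $\tilde w$ be any rule.*

*(i) If $p\ge C_0n^{1/4}$, then $\sup_\Sigma\mathbb P\{\mathcal E(\tilde w)\ge c_0\rho\}\ge1/2$.*

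*(ii) If all assets trade at the same times and $p\ge C_0n^{1/2}$, then $\sup_\Sigma\mathbb P\{\mathcal E(\tilde w)\ge c_0n^{-1/2}\}\ge1/2$.*

**Theorem 3.** *Assume Condition 4. Let $c\ge1$, $p\ge2$ and $p\ge C_0\,c\,n^{1/4}\log p$. Every rule $\tilde w$ satisfies*

$$\sup_\Sigma\mathbb P\Big\{\|\tilde w\|_1>c\ \text{ or }\ \mathcal E(\tilde w)\ge\frac{c_0}{c\,n^{1/4}\log p}\Big\}\ge\frac12 .$$

### 3.5 Comparisons with refresh time methods

Theorems 1 and 2(i) identify (1) as the minimax rate, up to $\log^3(np)$, when $n\ge8$ and $p\ge C_0n^{1/4}$. They also show that independent uniform trading is, up to this factor, the most informative exogenous schedule for this problem.

At $p\asymp n^{1/4}$, the rate is the familiar $n^{-1/4}$. It then falls as assets are added. By Theorem 3, rules with bounded gross exposure can gain at most a logarithmic factor over $n^{-1/4}$. This applies to the pairwise-refresh and all-refresh portfolios, and it would still apply after any improvement of their covariance estimates.

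At $p=n^{3/2}$, the rate reaches $n^{-1/2}$, the barrier for synchronized data in Theorem 2(ii). Any further polynomial gain is due to the assets trading at different times. The all-refresh scheme discards these differences. If $p2^{-n}\to\infty$, then with probability tending to one some asset trades only before time $1/2$ and another only after it, so there is just one all-refresh time. Theorem 1 gives vanishing regret in this same regime.

## 4 Conclusion

In the model studied here, the number of trades per asset does not limit how well one can compete with diversified portfolios. A vast, non-synchronized market contains enough information to do so without any structure on the correlations. Using that information at the optimal rate requires large positions, whose estimation errors diversify across assets.

These results concern rates. The constants and logarithms are not optimized, and we make no claim about numerical performance at present market sizes. Transaction costs are ignored. The upper bound relies on trading times and noise being independent across assets and independent of prices. The exact logarithmic factor and the sharp trade-off between regret and gross exposure remain open.

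## Appendix. Conditions and Proofs

### A.1 Conditions

**Condition 1.** The processes $\mu$ and $S$ are progressively measurable, with $|\mu_t^{(i)}|\le1$ and $(S_t)_{ii}\le1$.

**Condition 2.** The noise variables are independent centered Gaussians, with variance $\eta_i^2\le1$ for asset $i$. They are independent of $(X,\mu,S)$ and the trading times.

**Condition 3.** Each asset trades $n\ge8$ times. Before sorting, the $np$ trading times are independent, uniform on $[0,1]$ and independent of $(X,\mu,S)$.

**Condition 4** (lower bounds only). We have $X_0=0$, $\mu=0$ and $S_t\equiv\Sigma$ with $\Sigma_{ii}\le1$. Condition 2 holds with $\eta_i=1$. Each asset trades at most $n$ times, where $n\ge1$. The trading times are independent of the prices, and their law does not depend on $\Sigma$.

Condition 3 covers independent homogeneous Poisson trading with unknown, unequal intensities. One conditions on the numbers of trades and thins each asset to the smallest number $n$, provided that $n\ge8$.

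Below, $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$, and $\|\cdot\|_F$ is the Frobenius norm.

### A.2 Lemmas

Theorem 1 is vacuous for bounded $L$, so in Sections A.2 and A.3 we assume that $L$ exceeds a large absolute constant. Put

$$T=\Sigma/p,\qquad T_\lambda=T+\lambda I,\qquad\delta=d^{-1/2},\qquad\nu=L/\sqrt{np}.$$

Then $\operatorname{tr}T\le1$. For $\phi=\sqrt p\,w$, we have $R(w)=\phi^\top T\phi$, and the budget constraint is $e^\top\phi=1$.

Since $d\ge e^{L/7}$, we have $\lambda\le1$ and $\delta\le1/L$. Since $d^5\lesssim np$ and $d^7\lesssim n^2p$, we also have $\nu\lesssim Ld^{-5/2}$ and $\nu^2\sqrt p\lesssim L^2d^{-7/2}$. Hence

$$\frac{\nu d\sqrt L}{\lambda}+\frac{\nu^2d^2\sqrt p}{\lambda}\lesssim\frac\delta L,\qquad\frac{\nu d}{\sqrt\lambda}\lesssim\delta^2.\tag{5}$$

**Lemma 1.** *With probability at least $1-C/(np)$, we have $\max_i\sup_t|X_t^{(i)}-Y_{i0}|^2\lesssim L$ and, for $k\in\{d,m\}$,*

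$$\|Z^{(k)}\|_F^2\lesssim L,\qquad\big\|T_\lambda^{-1/2}(Z^{(k)}Z^{(k)\top}-T)T_\lambda^{-1/2}\big\|\lesssim L/\sqrt{k\lambda}.$$

**Proof.** A continuous martingale that starts at zero and has quadratic variation at most $v$ leaves $(-x,x)$ with probability at most $2e^{-x^2/(2v)}$. This inequality, the Gaussian tail bound and a union bound give the first assertion.

Let $u_j(t)=p^{-1/2}\int_0^t\psi_jS^{1/2}dW$. Since $\int\psi_j^2=1/k$, each coordinate has quadratic variation at most $1/(kp)$. Stop $u_j$ when $\|u_j\|^2$ reaches $r=6L/k$. The probability that any $u_j$ is stopped is at most $2pke^{-3L}\lesssim1/(np)$.

Let $\Xi_j$ be the terminal value of $u_ju_j^\top$ for the stopped process, and let $V_j$ be its quadratic variation matrix. Both lie between $0$ and $rI$ and are known at time $(j+1)/k$. They have the same conditional mean $D_j$ given the past at time $(j-1)/k$. Write $\mathbb E_j$ for this conditional expectation. For $0<\theta\le1$ and $s=\pm1$,

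$$\log\mathbb E_j\exp(s\theta\Xi_j/r)\preceq(s\theta+\theta^2)D_j/r,$$

because $e^x\le1+x+x^2$ on $[-1,1]$ and the logarithm is operator monotone.

We use the following consequence of Lieb's theorem (Tropp, 2012, Corollary 3.3). For a fixed symmetric matrix $H_0$ and a bounded random symmetric matrix $\Xi$,

$$\mathbb E\operatorname{tr}\exp(H_0+\Xi)\le\operatorname{tr}\exp(H_0+\log\mathbb E\exp\Xi).$$

Applying it successively over the indices $j$ of one parity gives

$$\mathbb E\operatorname{tr}\exp\Big(r^{-1}\sum_j\{s\theta(\Xi_j-D_j)-\theta^2D_j\}\Big)\le p .$$

The same holds with $V_j$ in place of $\Xi_j$.

Take $\theta=(4rL/\lambda)^{1/2}\asymp L/\sqrt{k\lambda}$, which is at most $1/2$. Apply Markov's inequality at the level $e^{2L}$ and add the two parities. With $D=\sum_jD_j$, and outside an event of probability $C/(np)$,

$$\pm\Big(\sum_j\Xi_j-D\Big)\preceq\theta(D+\lambda I),\qquad\pm\Big(\sum_jV_j-D\Big)\preceq\theta(D+\lambda I).$$

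Since $\sum_jV_j\preceq T$, we get $D+\lambda I\preceq2T_\lambda$. Hence $\pm\sum_j(\Xi_j-V_j)\preceq4\theta T_\lambda$.

The function $\sum_j\psi_j^2$ is at most one, and equals one on $[1/k,1-1/k]$. So when no process is stopped, $0\preceq T-\sum_jV_j\preceq(2/k)I$ and $\sum_j\|u_j(1)\|^2\le6L$. Finally, the drift part of $Z^{(k)}$ has Frobenius norm at most $2/\sqrt k$. It therefore changes the normalized matrix by $O((k\lambda)^{-1/2})$. ∎

Let $\mathcal G$ be generated by $(X,\mu,S)$ and the reference trades. Let $\Omega_0\in\mathcal G$ be the event on which the bounds of Lemma 1 hold.

**Lemma 2.** *Let $G$ and $F$ be matrices determined by $\mathcal G$ and the groups other than $r$. On $\Omega_0$, outside an event of probability $C/L$,*

$$\|G^\top(\hat Z_r^{(k)}-Z^{(k)})F\|_F\le\nu\sqrt k\,\|G\|_F\|F\|_F .$$

**Proof.** Condition on $\mathcal G$ and the other groups. The rows (2) are then independent. Their means are the rows of $Z^{(k)}$, by integration by parts and $\psi(0)=\psi(1)=0$.

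At almost every time at most two of the $\psi_j'$ are nonzero, and $\int(\psi_j')^2=\pi^2k/4$. Thus $\int\psi'\psi'^\top\preceq(\pi^2k/2)I$. On $\Omega_0$, each row therefore has covariance at most $CLk(np)^{-1}I$. The conditional second moment of the left side is at most $CLk(np)^{-1}\|G\|_F^2\|F\|_F^2$. Markov's inequality completes the proof. ∎

We now define the noiseless counterpart of (3)–(4). Let

$$A=PZ^{(d)},\qquad B=Z^{(m)},\qquad J=A^\top A,\qquad H=AA^\top+\lambda I .$$

The matrix $H$ preserves $e^\perp$. On $\Omega_0$,

$$\tfrac12x^\top T_\lambda x\le x^\top Hx\le2x^\top T_\lambda x\quad(x\perp e),\qquad\|T_\lambda^{-1/2}(BB^\top-T)T_\lambda^{-1/2}\|\lesssim\delta.\tag{6}$$

Let $\alpha^\circ$ minimize $(e+A\alpha)^\top T(e+A\alpha)+\lambda^2\|\alpha\|^2$, and put

$$\phi^\circ=e+A\alpha^\circ,\qquad g=PT\phi^\circ,\qquad\Gamma=g^\top H^{-1}g .$$

We measure errors in the seminorm

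$$|G|=\|M^{1/2}G\|_F,\qquad M=T+AA^\top+BB^\top+gg^\top/\Gamma,$$

where the last term is omitted if $g=0$. By Cauchy–Schwarz, $gg^\top/\Gamma\preceq H$. Lemma 1 and (6) then give, on $\Omega_0$,

$$\|M\|\lesssim1,\qquad\operatorname{tr}M\lesssim L,\qquad|x|^2\lesssim x^\top Hx\quad(x\perp e).\tag{7}$$

**Lemma 3.** *On $\Omega_0$, let $\phi=\phi^\circ-\frac14H^{-1}g+\Delta$ with $\Delta\perp e$. Then for every $u$ with $e^\top u=1$,*

$$\phi^\top T\phi\le u^\top Tu+8\lambda\|u\|^2+8|\Delta|^2 .$$

**Proof.** Expand around $\phi^\circ$ and use (6):

$$
\begin{aligned}
\phi^\top T\phi&\le\phi^{\circ\top}T\phi^\circ-\Gamma/2+2g^\top\Delta+\Gamma/4+2\Delta^\top T\Delta\\
&\le\phi^{\circ\top}T\phi^\circ-\Gamma/8+8|\Delta|^2 .
\end{aligned}
$$

The first-order condition for $\alpha^\circ$ is $A^\top g=-\lambda^2\alpha^\circ$. Therefore

$$\|g\|^2=\lambda\Gamma+g^\top A(J+\lambda I)^{-1}A^\top g\le\lambda(\Gamma+\lambda^2\|\alpha^\circ\|^2).$$

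By convexity and $g\perp e$,

$$u^\top Tu\ge\phi^{\circ\top}T\phi^\circ+2g^\top u+2\lambda^2\|\alpha^\circ\|^2 .$$

Since $2|g^\top u|\le\|g\|^2/(8\lambda)+8\lambda\|u\|^2$, the right side is at least $\phi^{\circ\top}T\phi^\circ-\Gamma/8-8\lambda\|u\|^2$. Combining this with the first display proves the lemma. ∎

### A.3 Proof of Theorem 1

Work on $\Omega_0$. Write $\hat A_r=A+N_r$ and $\hat B_r=B+E_r$, and put $[G]=\nu d\|G\|_F$. Lemma 2 gives

$$\|G^\top N_rF\|_F\le\nu\sqrt d\,\|G\|_F\|F\|_F,\qquad\|G^\top E_rF\|_F\le[G]\,\|F\|_F.\tag{8}$$

We use (8) a bounded number of times, always with $G$ and $F$ that do not involve group $r$. The total exceptional probability is thus at most $C/L$.

**Step 1: the hedged portfolio.** Let $Q=(A^\top TA+\lambda^2I)^{-1/2}$ and $U=AQ$. Then $\|Q\|\le1/\lambda$ and $U^\top TU+\lambda^2Q^2=I$. By (6),

$$Q^{-2}\succeq\tfrac12J^2-\tfrac12\lambda J+\lambda^2I\succeq\tfrac18(J+\lambda I)^2,$$

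so $U^\top HU\preceq8I$. We have $\phi^\circ=e+Ub$, where $b=-U^\top Te$ and $\|b\|\le1$. It follows that

$$\|T_\lambda^{1/2}U\|+\|T_\lambda^{1/2}\phi^\circ\|\lesssim1,\qquad U^\top T\phi^\circ+\lambda^2Q^2b=0.\tag{9}$$

Put $\hat U=\hat A_1Q$ and $\tilde\phi=e+\hat Ub$. By (7) and (8),

$$|N_1Q|\lesssim\nu d\sqrt L/\lambda,\qquad\|N_1Q\|_F\le\nu d\sqrt p/\lambda,\qquad\|N_1Qb\|\le\nu\sqrt{dp}/\lambda .$$

Also $\|U\|_F\lesssim\sqrt L/\lambda$ and $\|\phi^\circ\|\lesssim\lambda^{-1/2}$. Using (5) and (7), we obtain

$$|\hat U-U|\lesssim\delta,\quad\|M^{1/2}\hat U\|+|\tilde\phi|\lesssim1,\quad|\hat U|\lesssim\sqrt d,\quad[\hat U]\lesssim\delta/L,\quad[\tilde\phi]\lesssim\delta^2.\tag{10}$$

Now $\hat T-BB^\top=E_2B^\top+BE_3^\top+E_2E_3^\top$. For $F=\hat U$ or $F=\tilde\phi$, (8) gives $\|E_3^\top F\|_F\le d[F]$, and then

$$\|\hat U^\top(\hat T-BB^\top)F\|_F\le[\hat U]\,|F|+|\hat U|\,[F]+d\,[\hat U][F].$$

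The right side is $O(1/L)$ for $F=\hat U$, and $O(\delta)$ for $F=\tilde\phi$. By (6), (9) and (10),

$$\|\hat U^\top BB^\top\hat U-U^\top TU\|+\|\hat U^\top BB^\top\tilde\phi-U^\top T\phi^\circ\|\lesssim\delta .$$

Consequently

$$\|\hat U^\top\hat T\hat U+\lambda^2Q^2-I\|\le\tfrac12,\qquad\|\hat U^\top\hat T\tilde\phi+\lambda^2Q^2b\|\lesssim\delta .$$

The inverse in (3) therefore exists, and $\hat\phi_0=e+\hat U\hat b$, where

$$(\hat U^\top\hat T\hat U+\lambda^2Q^2)(\hat b-b)=-(\hat U^\top\hat T\tilde\phi+\lambda^2Q^2b).$$

Thus $\|\hat b-b\|\lesssim\delta$, and (10) yields

$$|\hat\phi_0-\phi^\circ|\lesssim\delta,\qquad|\hat\phi_0|\lesssim1,\qquad[\hat\phi_0]\lesssim\delta^2.\tag{11}$$

**Step 2: the gradient.** Let $y=\hat B_5^\top\hat\phi_0$. By (8) and (11), $\|y\|\le|\hat\phi_0|+d[\hat\phi_0]\lesssim1$. Moreover,

$$By-T\phi^\circ=(BB^\top-T)\phi^\circ+BB^\top(\hat\phi_0-\phi^\circ)+BE_5^\top\hat\phi_0 .$$

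Multiply by $T_\lambda^{-1/2}$. The first two terms are $O(\delta)$ by (6), (9) and (11). By (8), the third has norm at most

$$\|T_\lambda^{-1/2}B\|_F[\hat\phi_0]\lesssim\delta^2\sqrt{L/\lambda}\le\delta .$$

Taking dual norms in (6) gives $\|H^{-1/2}Px\|\le\sqrt2\|T_\lambda^{-1/2}x\|$ for all $x$. In particular, $\Gamma\le2\phi^{\circ\top}T\phi^\circ\le2$. So $z=H^{-1}PBy$ satisfies $\|H^{1/2}(z-H^{-1}g)\|\lesssim\delta$ and $\|H^{1/2}z\|\lesssim1$. Hence

$$|z-H^{-1}g|\lesssim\delta,\qquad\|A^\top z\|\lesssim1,\qquad\|z\|\lesssim\lambda^{-1/2}.\tag{12}$$

**Step 3: the Newton step.** Put $\hat H=\hat A_6\hat A_7^\top+\lambda I$ and $\hat J=\hat A_7^\top\hat A_6$. By (8), $\|N_6\|_F\le\nu d\sqrt p$. Using (8) again and then (5),

$$|N_6|+\|\hat J-J\|_F\lesssim\nu d\sqrt L+\nu^2d^2\sqrt p\lesssim\lambda\delta .$$

So $\hat J+\lambda I$ and $\hat H$ are invertible, and $\|(J+\lambda I)(\hat J+\lambda I)^{-1}\|\le2$. Since $\|H^{1/2}A(J+\lambda I)^{-1}\|\le1$, we also have $\|M^{1/2}\hat A_6(J+\lambda I)^{-1}\|\lesssim1$. The identities

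$$\hat H^{-1}\hat A_6=\hat A_6(\hat J+\lambda I)^{-1},\qquad\lambda\hat H^{-1}=I-\hat H^{-1}\hat A_6\hat A_7^\top$$

now show that, for all vectors $v$ and $x$,

$$|\hat H^{-1}\hat A_6v|\lesssim\|v\|,\qquad|\hat H^{-1}x|\lesssim(|x|+\|N_7^\top x\|)/\lambda.\tag{13}$$

Let $\zeta=PE_4y-N_6A^\top z$. Because $Hz=PBy$,

$$\hat H^{-1}P\hat B_4y-z=\hat H^{-1}\zeta-\hat H^{-1}\hat A_6N_7^\top z.\tag{14}$$

The vectors $y$ and $z$ do not involve groups 4, 6 or 7. Hence (8) and (12) give

$$|\zeta|\lesssim\nu d\sqrt L,\qquad\|\zeta\|\lesssim\nu d\sqrt p,\qquad\|N_7^\top z\|\lesssim\nu d/\sqrt\lambda .$$

The vector $\zeta$ does not involve group 7, so $\|N_7^\top\zeta\|\lesssim\nu^2d^2\sqrt p$. By (5) and (13), the vector in (14) has seminorm $O(\delta)$.

Together with (11) and (12), this gives $\hat\phi=\phi^\circ-\frac14H^{-1}g+\Delta$ with $|\Delta|\lesssim\delta$. We have $\Delta\perp e$, because $e^\top\hat A_1=0$ and $e^\top\hat H=\lambda e^\top$. Apply Lemma 3 with $u=\sqrt p\,w$. Since $\delta^2\le\lambda\le L^3\rho$ and $\|u\|\ge1$, the theorem follows. ∎

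### A.4 Proof of Corollary 1

For each pool $\mathcal I$ of $k$ assets, let $w^{\mathcal I}$ be a constrained optimum. Let $\bar w$ be their average. Convexity gives $R(\bar w)\le r_k(c)$. Each asset belongs to a fraction $k/p$ of the pools, so Cauchy–Schwarz gives

$$p\|\bar w\|^2\le k\operatorname{avg}_{\mathcal I}\|w^{\mathcal I}\|^2\le kc^2 .$$

Theorem 1 with $w=\bar w$ proves (i).

For (ii), let $a(k,c)$ be the expected constrained minimum for the first $k$ assets, and let $a_*=\inf_{k,c}a(k,c)$. Permutation invariance gives $\mathbb Er_k(c)=a(k,c)$ for every $p\ge k$. The unrestricted minimum $R_p^*$ satisfies $\mathbb ER_p^*=\lim_{c\to\infty}a(p,c)\ge a_*$.

Thus $r_k(c)-R_p^*$ is nonnegative and has mean at most $a(k,c)-a_*$. Fix $k$ and $c$ to make this as small as desired, apply Markov's inequality, and let $p\to\infty$ in (i). ∎

### A.5 Proof of Theorem 2

The auxiliary notation of Sections A.2 and A.3 is no longer in force.

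It suffices to find a difficult market with $\Sigma_{ii}\le C_1$ for an absolute constant $C_1\ge1$. Dividing its observations by $\sqrt{C_1}$ and adding independent noise gives a market satisfying Condition 4, with all risks divided by $C_1$. Our priors will not depend on the trading times or on the randomization of the rule, so we treat both as fixed.

Let $d_0$ be a large absolute integer. There are three cases:

- **(A)** Part (i) with $p\le n^{3/2}$. Take $d=\max\{d_0,\lceil(np)^{1/5}\rceil\}$.
- **(B)** Part (i) with $p>n^{3/2}$. Take $d=\max\{d_0,\lceil(n^2p)^{1/7}\rceil\}$.
- **(S)** Part (ii). Take $d=\max\{d_0,\lceil n^{1/2}\rceil\}$.

In each case we show that the regret is at least of order $1/d$. The implicit constants below do not depend on $d_0$ or $C_0$. Once $d_0$ is fixed, $d/p$ can be made arbitrarily small by increasing $C_0$.

**Step 1: the prior.** Let

$$\Lambda=d^{-1}\operatorname{diag}(I_{3d},2I_{3d}),\qquad\theta\sim N(0,\tau^2I_{6d}),\qquad\tau=1/(100d).$$

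Let $h_i=\Lambda^{1/2}\gamma_i$, where the $\gamma_i$ are independent of each other and of $\theta$. They are standard Gaussian in case (B), and uniform on the sphere of radius $\sqrt{6d}$ otherwise. Take independent standard Brownian motions $F$ and $B^{(1)},\dots,B^{(p)}$ in $\mathbb R$, and $V$ in $\mathbb R^{6d}$. Set

$$X_t^{(i)}=F_t+h_i^\top G_t+B_t^{(i)},\qquad G_t=\theta F_t+V_t .$$

With $\beta(w)=\sum_iw_ih_i$, the risk is

$$R(w)=1-\|\theta\|^2+\|\beta(w)+\theta\|^2+(\beta(w)^\top\theta)^2+\|w\|^2.\tag{15}$$

Let $\kappa=\mathbb E|\gamma_{11}|$. Since $\mathbb E\gamma_{11}^2=1$ and $\mathbb E\gamma_{11}^4\le3$, Hölder's inequality gives $3^{-1/2}\le\kappa\le1$. Put

$$a=\|\Lambda^{-1/2}\theta\|/\kappa,\qquad s_i=\operatorname{sign}(\gamma_i^\top\Lambda^{-1/2}\theta),\qquad w_i^*=\{1-a(s_i-\bar s)\}/p,$$

where a bar denotes the average over assets. By Markov's inequality, $a\le1/2$ with probability at least $0.99$. In that case $w^*\in\mathcal D$ and $\|\theta\|^2\le1/d$.

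Rotation invariance gives $\mathbb E(as_ih_i\mid\theta)=\theta$. When $a\le1/2$, the vector

$$\beta(w^*)+\theta=(1+a\bar s)\bar h-p^{-1}\sum_i(as_ih_i-\theta)$$

therefore has conditional second moment $O(1/p)$.

Also $\max_i\|\gamma_i\|^2\le12d$ with probability at least $0.99$. In case (B) this follows from the chi-squared tail bound, since $p\le d^7$ and $d\ge d_0$. By (15), with probability at least $0.97$ we have $\max_i\Sigma_{ii}\le C_1$ and

$$\mathcal E(\tilde w)\ge\|\beta(\tilde w)+\theta\|^2+\|\tilde w\|^2-C(p^{-1}+d^{-2}).\tag{16}$$

**Step 2: additional information.** Consider the grid $\{j/d^2:0\le j\le d^2\}$. In case (S), add the common trading times to it. The grid has at most $2d^2$ intervals. Let $f$ and $V^\circ$ be $F$ and $V$ minus their piecewise linear interpolations on the grid.

Reveal to the rule the paths $F$, $V^\circ$ and $B^{(i)}$, and the values of $G$ on the grid. Given this information, $\theta$ is Gaussian with some mean $\theta_*$ and covariance $\sigma^2I$, where

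$$\sigma^{-2}=\tau^{-2}+\sum_j(\Delta_jF)^2/\Delta_jt$$

and the sum is over grid intervals. Thus $\sigma\le\tau$, and $\sigma^2\gtrsim d^{-2}$ with probability at least $0.99$.

In each of the two blocks of coordinates, choose measurably a $2d$-dimensional subspace orthogonal to that block of $G_{j/d}$ for all $j=1,\dots,d$. Let $\Pi$ be the projection onto the sum of these two subspaces. It commutes with $\Lambda$. Put $\vartheta=\Pi(\theta-\theta_*)$, and reveal $\theta_0=\theta-\vartheta$ as well. In cases (A) and (S), also reveal all the $h_i$.

Call the revealed information $\mathcal H$. Then

$$\vartheta\mid\mathcal H\sim N(0,\sigma^2\Pi),\qquad G_t=G_t^0+\vartheta f_t,$$

where $G^0$ is $\mathcal H$-measurable. Given $\mathcal H$, the data reduce to vectors $y_i$ with entries $h_i^\top G_t+\epsilon$, one for each trading time of asset $i$.

Let $\mathbb P$ be the law of $(\mathcal H,\vartheta,y)$. Let $\mathbb Q$ be the law obtained by generating $y$ with $G^0$ in place of $G$. Under $\mathbb Q$, $y$ and $\vartheta$ are independent given $\mathcal H$.

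**Step 3: the information bound.** We claim that

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\lesssim d.\tag{17}$$

In case (S) the divergence is zero, because $f$ vanishes at all trading times. In case (A), since $\mathbb Ef_t^2\le d^{-2}$, it equals

$$\tfrac12\,\mathbb E\sum_i\sum_t(h_i^\top\vartheta)^2f_t^2\lesssim np\,d^{-4}\le d .$$

In case (B), let $O_i$ have rows $G_t^\top\Lambda^{1/2}$, indexed by the trading times of asset $i$. Define $O_i^0$ from $G^0$ in the same way. Given $(\mathcal H,\vartheta)$, the $y_i$ are independent centered Gaussian vectors. Their covariances are $K_i=I+O_iO_i^\top$ under $\mathbb P$, and $K_i^0=I+O_i^0O_i^{0\top}$ under $\mathbb Q$. The $(s,t)$ entry of $K_i-K_i^0$ is

$$f_s\,\vartheta^\top\Lambda G_t^0+f_t\,\vartheta^\top\Lambda G_s^0+f_sf_t\,\vartheta^\top\Lambda\vartheta .$$

Let $t'=\lfloor td\rfloor/d$. By construction $\Lambda\vartheta\perp G_{t'}$, so

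$$\mathbb E\{(\vartheta^\top\Lambda G_t^0)^2\mid\mathcal H\}\lesssim d^{-4}\|G_t^0-G_{t'}\|^2 .$$

Here $G_t^0-G_{t'}=V_t-V_{t'}+\theta(F_t-F_{t'})-\vartheta f_t$. Its norm has bounded fourth moment, because $V$ has $6d$ coordinates and $t-t'\le1/d$. Also $\mathbb Ef_s^4\lesssim d^{-4}$.

By Cauchy–Schwarz, the first two terms of the entry have second moment $O(d^{-6})$. The third has second moment $O(d^{-8})$. Hence

$$\sum_i\mathbb E\|K_i-K_i^0\|_F^2\lesssim n^2p\,d^{-6}\le d.\tag{18}$$

For $K,K^0\succeq I$, the sum of the two divergences between $N(0,K)$ and $N(0,K^0)$ is

$$\tfrac12\operatorname{tr}\{K^{-1}(K-K^0)(K^0)^{-1}(K-K^0)\}\le\tfrac12\|K-K^0\|_F^2 .$$

This proves (17).

**Step 4: a good portfolio locates $\vartheta$.** We show that there are a vector $v$ determined by $(\mathcal H,y)$ and a random scalar $s$ such that, with probability at least $0.98$,

$$\|v+(I+s\Lambda)\vartheta\|\lesssim\|\beta(\tilde w)+\theta\|+\|\tilde w\|.\tag{19}$$

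In cases (A) and (S), take $v=\beta(\tilde w)+\theta_0$ and $s=0$.

In case (B), let $\mathbf f_i$ list the values of $f$ at the trading times of asset $i$. Then

$$
\begin{aligned}
\mathbb E(h_i\mid\mathcal H,\vartheta,y)&=\Lambda^{1/2}O_i^\top K_i^{-1}y_i\\
&=\Lambda^{1/2}O_i^{0\top}(K_i^0)^{-1}y_i+\Lambda\vartheta\,\mathbf f_i^\top K_i^{-1}y_i-r_i,
\end{aligned}
$$

where

$$r_i=\Lambda^{1/2}O_i^{0\top}(K_i^0)^{-1}(K_i-K_i^0)K_i^{-1}y_i .$$

We have $\|\Lambda\|=2/d$ and $\|O_i^{0\top}(K_i^0)^{-1}\|\le1/2$. Given $(\mathcal H,\vartheta)$, the vector $K_i^{-1}y_i$ is centered with covariance at most $I$. So (18) gives $\mathbb E\sum_i\|r_i\|^2\lesssim1$. By Cauchy–Schwarz and Markov's inequality, $\|\sum_i\tilde w_ir_i\|\lesssim\|\tilde w\|$ with probability at least $0.99$.

Given $(\mathcal H,\vartheta,y)$, the $h_i$ are independent with covariances at most $\Lambda$, and $\operatorname{tr}\Lambda=9$. Therefore $\beta(\tilde w)$ is within $30\|\tilde w\|$ of its conditional mean with probability at least $0.99$. This gives (19) with

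$$v=\theta_0+\sum_i\tilde w_i\Lambda^{1/2}O_i^{0\top}(K_i^0)^{-1}y_i,\qquad s=\sum_i\tilde w_i\mathbf f_i^\top K_i^{-1}y_i .$$

**Step 5: conclusion.** Because $\Lambda$ has two distinct eigenvalues, the scalar $s$ cannot cancel $\vartheta$ in both blocks. Indeed, at least one of $|1+s/d|$ and $|1+2s/d|$ is at least $1/3$. With superscripts denoting blocks, (19) implies

$$D:=\min_{b=1,2}\operatorname{dist}(\vartheta^{(b)},\mathbb Rv^{(b)})\lesssim\|\beta(\tilde w)+\theta\|+\|\tilde w\|.\tag{20}$$

Let $\mathcal A=\{D^2\le\varepsilon\sigma^2(2d-1)\}$, where $0<\varepsilon<1$. Under $\mathbb Q$ and given $(\mathcal H,y)$, each squared distance stochastically dominates $\sigma^2\chi^2_{2d-1}$. Chernoff's bound gives $\mathbb Q(\mathcal A)\le2(3\varepsilon)^{d-1/2}$. The data processing inequality gives

$$\mathbb P(\mathcal A)\log\{1/\mathbb Q(\mathcal A)\}\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\log2 .$$

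By (17), $\mathbb P(\mathcal A)\le0.01$ for a sufficiently small absolute constant $\varepsilon$. Thus $D^2\gtrsim1/d$ with probability at least $0.98$.

Combine this with (16) and (20). Choose first $d_0$ and then $C_0$ large enough to absorb $C(d^{-2}+p^{-1})$. With probability at least $0.9$, both $\max_i\Sigma_{ii}\le C_1$ and $\mathcal E(\tilde w)\gtrsim1/d$. Hence some fixed $\Sigma$ with $\max_i\Sigma_{ii}\le C_1$ gives this regret with probability at least $1/2$. ∎

### A.6 Proof of Theorem 3

We use the reductions at the start of Section A.5. Let $\delta=c_1/(c\,n^{1/4}\log p)$, where $c_1$ is a small absolute constant. Take independent uniform signs $s_i$, and independent standard Brownian motions $F$ and $B^{(i)}$. Set

$$X_t^{(i)}=(1+\delta s_i)F_t+B_t^{(i)} .$$

Then $\Sigma_{ii}\le5$ and $R(w)=(1+\delta s^\top w)^2+\|w\|^2$.

The portfolio $w_i^*=\{1-(s_i-\bar s)/2\}/p$ belongs to $\mathcal D$. For large $C_0$, we have $|\bar s|\le0.1$ with probability at least $0.99$. In that case $-1\le s^\top w^*\le-1/3$, so

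$$R(w^*)\le1-2\delta/3+\delta^2+2/p.\tag{21}$$

Reveal $F$. Let $F_i$ list its values at the trading times of asset $i$, let $\Omega_i$ be the covariance matrix of $F_i$, and let $Y_i$ list the observed prices. Given $F$ and the data, the signs are independent with means $\tanh z_i$, where

$$z_i=\delta F_i^\top(I+\Omega_i)^{-1}(Y_i-F_i).$$

Given $F$ and $s_i$, the variable $z_i$ has law $N(s_i\delta^2\xi_i,\delta^2\xi_i)$, where $\xi_i=F_i^\top(I+\Omega_i)^{-1}F_i$.

Interpolate Brownian motion on $k=\lceil\sqrt n\rceil$ equal intervals. This writes $\Omega_i$ as the sum of two positive semi-definite matrices, one of rank at most $k$ and one of trace at most $n/k$. By Weyl's inequalities,

$$\operatorname{tr}\{\Omega_i(I+\Omega_i)^{-1}\}\le k+n/k\le3\sqrt n .$$

So $\xi_i$ is a weighted sum of independent $\chi_1^2$ variables, with weights in $[0,1]$ that total at most $3\sqrt n$. It follows that $\mathbb E\exp(\xi_i/4)\le\exp(3\sqrt n/2)$. Union bounds give, with probability at least $0.98$,

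$$\max_i\xi_i\lesssim\sqrt n+\log p\lesssim\sqrt n\log p,\qquad\max_i|z_i|\lesssim c_1/c .$$

Suppose $\|\tilde w\|_1\le c$. On the event just described, $|\sum_i\tilde w_i\tanh z_i|\le1/12$ when $c_1$ is small. By Chebyshev's inequality, $s^\top\tilde w$ is within $10\|\tilde w\|$ of this conditional mean outside an event of probability $0.01$. Then

$$R(\tilde w)\ge1-\delta/6-20\delta\|\tilde w\|+\|\tilde w\|^2\ge1-\delta/6-100\delta^2 .$$

Comparing with (21) gives

$$\mathcal E(\tilde w)\ge\delta/2-101\delta^2-2/p\ge\delta/4,$$

for $c_1$ small and $C_0$ large, since $\delta p\ge c_1C_0$. The exceptional events have total probability at most $0.04$. The assertion therefore holds for some fixed choice of signs. ∎
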